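# Coded Distributed Computing with Few Coefficient Values: Exact Exponent and Optimal Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded distributed computing over the real numbers when the $k\times n$ generator matrix may contain only $q$ distinct values. Binary codes are the case $q=2$. Performance is measured by the gap between the average execution time of the code and that of a maximum distance separable (MDS) code, under i.i.d. shifted-exponential run times and exact decoding. We determine the best possible gap, on the exponential scale, for every fixed $q$ and every fixed rate $R\ne1/q$. For $R<1/q$ it is $2^{-nE_q(R)+O(\sqrt{n\log n})}$, where $E_q(R)=h(R)-h(qR)/q$ and $h$ is the binary entropy. For $R>1/q$ it is zero for all large $n$. A uniformly random matrix over $\{0,\dots,q-1\}$ attains these values with high probability. The main step is a bound on random square matrices: singularity that is not caused by a bounded number of rows or columns has probability at most $q^{-2k+o(k)}$, which has twice the exponent of the overall singularity probability.

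## I. Introduction

Erasure codes can protect a distributed linear computation against slow nodes [3]. The job is split into $k$ tasks, each of $n$ nodes computes a linear combination of them, and the job ends once the returned combinations determine every task. MDS codes finish after exactly $k$ responses and are therefore the fastest. Codes with small integer coefficients are attractive for real-valued data, because their encoders only add and subtract. It is natural to ask how much time this restriction costs.

Jamali, Soleymani, and Mahdavifar [1] studied this question for generator matrices with entries $0$ and $1$. They showed that the normalized gap between random binary codes and MDS codes lies between $c_1/n$ and $c_2\log n/n$, and they asked which codes are optimal over a given alphabet, particularly the binary one. Their analysis uses r rank over $\mathbb F_2$, which is sufficient but not necessary for decoding real data. The journal version [2] uses real rank and $\pm1$ entries, and again proves the upper bound $O(\log n/n)$. Polynomially small gaps for polar codes were obtained in [4].

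Stronger bounds follow from random matrix theory. After work including [5], Tikhomirov [6] proved that a random binary $k\times k$ matrix is singular with probability $2^{-k+o(k)}$. Jain, Sah, and Sawhney extended this to $q^{-k+o(k)}$ for $q$ equiprobable values [7], and treated binary matrices of higher corank [8]. These results give a gap of at most $q^{-k+o(k)}$. With a union bound they give MDS codes when $h(R)<R\log_2q$, which for $q=2$ means $R>0.773$. MDS matrices with small integer entries are studied in this way in [9]–[11]. The method cannot go further, because two columns coincide with probability $q^{-k}$, even though a typical code has no repeated column.

In this work, we find how far the bounds of [1] can be improved when decoding is over the reals. A counting argument gives a converse for all matrices with $q$ distinct entries (see Theorem 1). We then show that, apart from short dependencies, a random square matrix is singular with probability at most $q^{-2k+o(k)}$ (see Theorem 6). This is enough for random codes to meet the converse at every fixed rate other than $1/q$ (see Theorem 7 and Corollary 8). For $0/1$ matrices it also yields the long-conjectured leading term of the singularity probability (see Corollary 9).

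Two earlier ideas enter the proof. Lemma 3 follows Tikhomirov's strategy of choosing a threshold scale and then randomizing the vector, and Corollary 4(a) is a variant of results in [6], [7]. We prove it by a moment computation on the torus, which also gives Corollary 4(b). Restricting attention to the primes that divide one nonzero minor is a device used in [12], [13]. The main new step uses the divisors of a minor to show that singularity nearly determines a column as well as a row.

## II. System Model

We use the model of [1]. Node $j$ computes the combination of tasks specified by column $j$ of a real $k\times n$ matrix $G$. Run times are independent and exceed $t\ge1/k$ with probability $e^{-\mu(kt-1)}$, where $\mu>0$ is fixed. The job ends when the returned columns span $\mathbb R^k$.

Let $p(i,k)$ be the probability that the columns left after $i$ random erasures do not span $\mathbb R^k$. For $G$ of rank $k$, [1, Thm. 2] gives the normalized gap to MDS codes:
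$$\Delta(G)\triangleq nT_{\rm avg}-nT_{\rm avg}^{\rm MDS}=\frac{n}{\mu k}\sum_{i=1}^{n-k}\frac{p(i,k)}{i}.$$
For $G$ of smaller rank we set $\Delta(G)=\infty$. Let $f(G)=p(n-k,k)$ be the fraction of $k\times k$ submatrices that are singular. Since $p(i,k)\le f(G)$ for $i\le n-k$, every $G$ of rank $k$ satisfies
$$\frac{f(G)}{\mu k}\le\Delta(G)\le\frac{n(1+\ln n)}{\mu k}\,f(G).\tag{1}$$

Fix a set $\mathcal A$ of $q\ge2$ consecutive integers, and let $b=\max_{a\in\mathcal A}|a|$. A *random* vector or matrix has independent entries uniform on $\mathcal A$, and $x$ always denotes a random vector. Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(z)=e^{2\pi iz}$, and let $\|z\|$ be the distance from $z$ to $\mathbb Z$. For a vector $w$ over $\mathbb R$ or $\mathbb T$, define
$$\rho(w)=\max_a\Pr(x\cdot w=a).$$
Positive constants $c,C$ may change from line to line. They depend only on $\mathcal A$ and on a parameter $\epsilon$ introduced below. All dimensions are taken sufficiently large.

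We use three standard facts.

* **(F1)** For a real subspace $V$, we have $\Pr(x\perp V)\le q^{-\dim V}$ [14].
* **(F2)** If $\ell$ coordinates of a real vector $v$ have absolute value at least $\lambda>0$, then $\Pr(|x\cdot v-a|\le\lambda)\le C/\sqrt\ell$ for every $a$ [16]. For $q=2$ and $v$ with $\ell$ nonzero coordinates, $\rho(v)\le\binom{\ell}{\lfloor\ell/2\rfloor}2^{-\ell}$ [15].
* **(F3)** For $w\in\mathbb T^d$, we have $|\mathbb E\,e(x\cdot w)|\le\exp(-c\sum_i\|w_i\|^2)$. This holds because $\mathcal A$ contains two consecutive integers.

## III. Fundamental Limits

The converse is Plotkin's averaging argument applied to the rows of $G$.

**Theorem 1 (Converse).** *Every real $k\times n$ matrix $G$ with at most $q<k$ distinct entries satisfies*
$$f(G)\ge\binom{\lceil n/q-n/k\rceil}{k}\Big/\binom nk.$$
*Hence, for fixed $0<R<1/q$ and $k=\lfloor Rn\rfloor$, we have $\Delta(G)\ge2^{-nE_q(R)-O(\log n)}$.*

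*Proof.* In each column, the fraction of row pairs with equal entries is at least $\frac{k/q-1}{k-1}\ge\frac1q-\frac1k$, by convexity. So some two rows agree in at least $n/q-n/k$ columns. Any $k$ of these columns form a singular matrix. The second claim follows from (1) and Stirling's formula. ∎

To match this bound, we first study the solutions of $Bw=0$ on the torus $\mathbb T^d$, where $B$ is a random $d\times d$ matrix. Fix $0<\epsilon<1/2$ and put $\tau=q^{-(1-\epsilon)d}$. Let $\gamma_t(z)=t^{-1}e^{-\pi z^2/t^2}$ and
$$\theta_t(z)=\sum_{l\in\mathbb Z}\gamma_t(z+l)=\sum_{j\in\mathbb Z}e^{-\pi t^2j^2}e(jz).$$
For $a\in\mathbb T$, the function
$$F_{t,a}(w)=\tfrac12\,\mathbb E\big[\theta_t(x\cdot w)+\theta_t(x\cdot w-a)\big]$$
measures the density of $x\cdot w$ near $0$ and $a$ at scale $t$.

For an integer $1\le K\le d$, let $\mathcal D_K$ be the set of $w\in\mathbb T^d$ such that

1. $\|w_i\|\le1/(2K)$ for at least $3d/4$ indices $i$, and
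2. $\sum_{0<|j|<K}|\mathbb E\,e(jx\cdot w)|\le1$.

Note that $\mathcal D_1=\mathbb T^d$. The next lemma shows that a large density is rare.

**Lemma 2.** *For $\tau/256\le t\le1$ and $a\in\mathbb T$,*
$$\operatorname{vol}\{w\in\mathcal D_K:F_{t,a}(w)\ge3\}\le C^d(\ln d/d)^{d/2}K^{-3d/4}.$$

*Proof.* We have $F_{t,a}(w)=\sum_jc_j\,\mathbb E\,e(jx\cdot w)$, where $c_0=1$ and $|c_j|\le e^{-\pi t^2j^2}$. Let $H(w)$ be the part of this sum with $|j|\ge K$. It is real, and $H\ge1$ on the set in question.

The Fejér kernel $\Phi(z)=\sum_{|l|<K}(1-|l|/K)e(lz)$ is nonnegative, and it is at least $4K/\pi^2$ when $\|z\|\le1/(2K)$. Let $m=2\lfloor d/(2\ln d)\rfloor$. There are at most $2^d$ index sets $I$ of size $\lceil3d/4\rceil$, so it suffices to prove for each of them that
$$M\triangleq\int_{\mathbb T^d}H(w)^m\prod_{i\in I}\Phi(w_i)\,dw\le C^d(\ln d/d)^{d/2}.$$

Expand $H^m$ using $m$ independent copies of $x$, which form the columns of a random $d\times m$ matrix $X$. For $j\in\mathbb Z^m$, the integral of $e(Xj\cdot w)\prod_{i\in I}\Phi(w_i)$ lies in $[0,1]$. It vanishes unless all coordinates of $Xj$ lie in $(-K,K)$. Thus
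$$M\le\mathbb E\sum_{j}e^{-\pi t^2|j|^2},\tag{2}$$
where the sum is over $j\in\mathbb Z^m$ with $\min_l|j_l|\ge K$ and $\max_i|(Xj)_i|<K$.

Take a union bound over the at most $2^d$ choices of a set of rows that forms a basis of the row space of $X$, and condition on those rows. Let $V$ be their real kernel and let $s=\dim V$. The vectors $j$ allowed by those rows lie in at most $(2K)^m$ cosets of $V$. Some $s$ coordinates determine a point within a coset, so each coset has total weight at most $(1+1/t)^s\le(2/t)^s$ in (2).

A coset can contribute only if it contains a vector $j^0$ with $\min_l|j^0_l|\ge K$, and we fix one such vector. Each remaining row $z$ must then satisfy $z\perp V$ and $|z\cdot j^0|<K$. We claim that
$$\Pr(z\perp V,\ |z\cdot j^0|<K)\le Cq^{-s}\sqrt{(s+1)/m}.\tag{3}$$

* Suppose the support of $V$ has at least $m/2$ coordinates. In a reduced echelon basis of $V$, some vector has at least $m/(2s)$ nonzero coordinates. By (F2), $z$ is orthogonal to it with probability at most $C\sqrt{s/m}$. This event does not involve the other $s-1$ pivot coordinates of $z$. The other equations determine each of those from the non-pivot coordinates, which gives a factor $q^{-(s-1)}$.
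* Otherwise, apply (F1) on the support of $V$, and then apply (F2) to the coordinates of $j^0$ outside that support.

This proves (3). At least $d-m$ rows remain, and $2/t\le q^{(1-\epsilon/2)(d-m)}$. Therefore
$$M\le2^d(2K)^m\max_{s\ge0}\Big(Cq^{-\epsilon s/2}\sqrt{(s+1)/m}\Big)^{d-m}\le C^dm^{-d/2},$$
where we used $(2K)^m\le C^d$ and $m^{m/2}\le C^d$. ∎

Call $w\in\mathbb T^d$ *concentrated* if $\rho(w)\ge\tau$. Call it *$K$-regular* if $w+\zeta\in\mathcal D_K$ whenever $\max_i|\zeta_i|\le d^{-1/3}$. Every point is $1$-regular. We now convert the volume bound into a count of solutions.

**Lemma 3.** *Let $B$ be a random $d\times d$ matrix, and let $N_K$ be the number of concentrated $K$-regular solutions of $Bw=0$ in $\mathbb T^d$. Both $\Pr(N_K\ge1)$ and $\mathbb E[N_K\mathbf 1_{\det B\ne0}]$ are at most $C^d(\ln d)^{d/2}K^{-3d/4}$.*

*Proof.* Let $t_*$ be the power of two in $(\tau/256,\tau/128]$. Let $t$ range over the powers of two in $[t_*,1/2]$, and let $a$ range over the multiples of $t_*$ in $\mathbb T$. There are at most $C^d$ pairs $(t,a)$. Define
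$$\mathcal B_{t,a}=\{w\in\mathcal D_K:3\le F_{t,a}(w)\le736\},\qquad Y=\sum_{t,a}\int_{\mathcal B_{t,a}}\prod_{i=1}^d\theta_t((Bw)_i)\,dw.$$
The rows of $B$ are independent, so the expected integrand is at most $(2F_{t,a}(w))^d\le C^d$. Lemma 2 gives
$$\mathbb EY\le C^d(\ln d/d)^{d/2}K^{-3d/4}.\tag{4}$$

Fix $B$ and a solution $w$ counted by $N_K$. Choose $a$ within $t_*/2$ of the most likely value of $x\cdot w$. Then $F_{t_*,a}(w)\ge64e^{-\pi/4}>23$, whereas $F_{1,a}(w)<2$. Hence some $t$ in our range satisfies
$$F_{t,a}(w)\ge23>F_{2t,a}(w).$$

Let $\zeta\in\mathbb R^d$ have independent coordinates with density $\gamma_{t/(b\sqrt d)}$. For every fixed $x\in\mathcal A^d$, we have $\mathbb E_\zeta[\pi(x\cdot\zeta)^2/t^2]\le1/2$. We make four observations.

* Averaging $\theta_t(z+x\cdot\zeta)$ over $\zeta$ gives $\theta_{t'}(z)$ for some $t'\in[t,2t]$, and $\theta_{t'}\le2\theta_{2t}$. So $\mathbb E_\zeta F_{t,a}(w+\zeta)\le46$, and $F_{t,a}(w+\zeta)\le736$ with probability at least $15/16$.
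* We have $\gamma_t(z+y)+\gamma_t(z-y)\ge2\gamma_t(z)e^{-\pi y^2/t^2}$. By Jensen's inequality, the mean of the two values $F_{t,a}(w\pm\zeta)$ is at least $23e^{-U(\zeta)}$, where $U(\zeta)$ is an average of $\pi(x\cdot\zeta)^2/t^2$ over $x$ with weights not depending on $\zeta$. Since $\Pr(U\le2)\ge3/4$ and $\zeta$ is symmetric, $F_{t,a}(w+\zeta)\ge23e^{-2}>3$ with probability at least $3/8$.
* With probability at least $15/16$, we have $\pi|B\zeta|^2/t^2\le8d$.
* With probability $1-o(1)$, we have $\max_i|\zeta_i|\le d^{-1/3}$.

All four conditions hold with probability at least $1/5$. The density of $\zeta$ is at most $(b\sqrt d/t)^d$, so they hold on a set of volume at least $\frac15(t/(b\sqrt d))^d$. On that set, $w+\zeta\in\mathcal B_{t,a}$.

The integrand of $Y$ at a point $w'$ is the sum of $\prod_i\gamma_t(y_i)$ over all $y\in\mathbb R^d$ congruent to $Bw'$. The pairs $(w',y)=(w+\zeta,B\zeta)$ have terms of size at least $t^{-d}e^{-8d}$, so they contribute at least $C^{-d}d^{-d/2}$ to $Y$. If $B$ is nonsingular, then $(w',y)$ determines $\zeta$ and hence $w$, so different solutions make disjoint contributions. Both claims now follow from (4). ∎

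The following corollary collects the two consequences that we need.

**Corollary 4.** *With probability at least $1-C^d(\ln d)^{-d/4}$, a random $d\times d$ matrix $B$ has both of the following properties.*

*(a) Every $v\in\mathbb R^d$ with $Bv=0$ and at least $\sqrt d$ nonzero coordinates has $\rho(v)<\tau$.*

*(b) If $B$ is nonsingular, every subgroup $W$ of $\{w\in\mathbb T^d:Bw=0\}$ with $|W|\ge(\ln d)^d$ contains a point $w$ with $\rho(w)<\tau$.*

*Proof.* Part (b) follows from Lemma 3 with $K=1$ and Markov's inequality.

For (a), put $K=\lceil\ln d\rceil$ and $r=\lceil\sqrt d\,\rceil$. The reduction of $\lambda v$ modulo $1$ solves $Bw=0$ and has $\rho\ge\rho(v)$. By Lemma 3, it suffices to find $\lambda$ for which this point is $K$-regular.

Scale $v$ so that its $r$-th largest absolute value is $1$, and choose $\lambda$ uniformly in $[1/(8K),1/(4K)]$. All but at most $r$ coordinates satisfy $|\lambda v_i|\le1/(4K)$. So condition 1 holds after any perturbation of size $d^{-1/3}$.

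Put $\kappa=1/(16K)$. For each of the $r$ largest coordinates and each $1\le j<K$, the number $j\lambda|v_i|$ is uniform on an interval $[y,2y]$ with $y>\kappa$. If $y<3/8$, it is never within $\kappa$ of an integer. Otherwise this happens with probability at most $2\kappa(y+1)/y\le8\kappa$.

By Markov's inequality, for a given $j$, more than $r/2$ of these coordinates have $\|j\lambda v_i\|\le\kappa$ with probability at most $1/K$. So some $\lambda$ avoids this event for all $1\le j<K$. After any perturbation of size $d^{-1/3}$, (F3) bounds the sum in condition 2 by $2K\exp(-cr\kappa^2)\le1$. ∎

We also need a bound that treats all prime-power moduli at once.

**Lemma 5.** *Let $X$ be a random $k\times r$ matrix with $r\le k$, and let $0<\alpha\le1$. Consider the event that $X$ has real rank $r$ and that some prime power $Q=p^e$ and some $z\in\mathbb Z^r$ satisfy*
$$z\not\equiv0\pmod p,\qquad Xz\equiv0\pmod Q,\qquad\Pr(x\cdot z\equiv0\ \mathrm{mod}\ Q)\le\alpha.$$
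*This event has probability at most $\binom kr k^2\alpha^{k-r}$.*

*Proof.* Choose a nonsingular $r\times r$ submatrix $X'$ whose determinant is divisible by the least power of $p$. By Cramer's rule, each row of $X$ is a combination of the rows of $X'$ with denominators prime to $p$. So $X$ and $X'$ have the same kernel modulo $Q$. Also $(\det X')z\equiv0\pmod Q$, so $Q$ divides $\det X'$.

Given $X'$, there are at most $\log_2(b^kk!)\le k^2$ choices of $Q$. For each, fix one vector $z$ that has the stated properties with $X'$ in place of $X$. Each of the other $k-r$ rows is orthogonal to it modulo $Q$ with probability at most $\alpha$. ∎

We can now prove the main estimate. In a singular matrix, one row must be orthogonal to a kernel vector fixed by the other rows, which accounts for a factor $q^{-k}$. The second factor arises because those other rows are dependent modulo a large integer.

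**Theorem 6 (Singularity Without Short Dependencies).** *There is a constant $r_0=r_0(\mathcal A)$ such that a random $k\times k$ matrix $A$ satisfies*
$$\Pr\big(A\text{ is singular, but any }r_0\text{ rows and any }r_0\text{ columns are independent}\big)\le q^{-2k+o(k)}.$$
*For $\mathcal A=\{0,1\}$, one can take $r_0=8$.*

*Proof.* By (F2), choose $r_0$ so that $\rho(v)\le q^{-2}$ whenever $v$ has more than $r_0$ nonzero coordinates. For $q=2$, the value $8$ works because $\binom94/2^9<1/4$.

Put $\tau=q^{-(1-\epsilon)(k-1)}$ and $\ell=\lceil\sqrt k\,\rceil$. In Steps 1–4 we remove from the event several parts, each of probability at most $e^{o(k)}\tau^2$. Steps 5 and 6 bound what remains.

*Step 1: dependencies of length at most $\ell$.* A minimal dependent set of $r$ columns, with $r_0<r\le\ell$, has a kernel vector of full support that is determined by $r-1$ rows. Every other row is orthogonal to it with probability at most $q^{-2}$. The total probability is at most $\ell k^{2\ell}q^{-2(k-\ell)}$, and the same bound holds for rows.

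We remove these events. We also remove the event that Corollary 4 fails for $A$, for $A^{\mathsf T}$, or for the transpose of a $(k-1)\times(k-1)$ submatrix. Every nonzero left or right kernel vector now has $\rho<\tau$.

*Step 2: dependencies among $k-1$ columns.* If some $k-1$ columns are dependent, then $k-2$ rows determine the kernel of that submatrix. The other two rows must be orthogonal to a vector with $\rho<\tau$ that is chosen from this kernel. The total probability is at most $k^3\tau^2$.

After removing this event, $A$ has rank $k-1$ and any $k-1$ of its columns are independent. Let $u$ and $v$ be primitive integer vectors with $u^{\mathsf T}A=0$ and $Av=0$. No coordinate of $v$ is zero.

*Step 3: sparsity modulo a prime power.* Suppose some prime power $Q>2b$ divides all but at most $\ell$ coordinates of $v$. The elements of $\mathcal A$ are distinct modulo $Q$, so some $\ell$ columns satisfy the event of Lemma 5 with $\alpha=1/q$. This has probability at most $q^{-k+o(k)}$.

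Fix a column outside that set. The other $k-1$ columns determine $u$ up to sign, and the fixed column is orthogonal to $u$ with probability at most $\tau$. We remove this event too.

*Step 4: large common divisors.* Put $s=\lceil k/\sqrt{\ln k}\rceil$. Suppose a prime power $Q=p^e\ge\sqrt k$ divides $s$ coordinates of $v$. Delete these coordinates, and call the remaining vector $z$.

Apply Step 3 to the least power of $p$ that exceeds $2b$. It shows that $z$ has $\ell$ coordinates whose additive order modulo $Q$ is at least $Q/(2b)$. Fourier inversion, (F3), and Hölder's inequality give
$$\Pr(x\cdot z\equiv0\ \mathrm{mod}\ Q)\le\max_i\frac1Q\sum_{y=0}^{Q-1}e^{-c\ell\|yz_i/Q\|^2}\le\frac{2b}Q+\frac C{\sqrt\ell}\le Ck^{-1/4},$$
where the maximum is over those $\ell$ coordinates. By Lemma 5, the total probability is at most $4^kk^2(Ck^{-1/4})^s=e^{-\Omega(k\sqrt{\ln k})}$.

We may therefore assume that every prime power $Q\ge\sqrt k$ divides fewer than $s$ coordinates of $v$.

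*Step 5: choosing a row and a column.* Choose $i$ to maximize $|u_i|$, and put $Z=(\ln k)^{2k}$. If $|u_i|\le Z$, let $D=|u_i|$. Otherwise, let $D$ be the least divisor of $u_i$ that exceeds $Z$.

Either $D\le Z^2$ or $D$ is prime. Indeed, if $D>Z^2$, minimality gives $D/p\le Z$ for every prime $p\mid D$, so $p>Z$ and $D=p$.

We claim that some index $j$ satisfies
$$g\triangleq\gcd(D,v_j)\le q^{\epsilon k}.$$
If $D$ is prime, this follows from the primitivity of $v$. If $D\le Z^2$, Step 4 gives
$$\frac1k\sum_j\ln\gcd(D,v_j)=\sum_{p^e\mid D}\ln p\cdot\frac{|\{j:p^e\mid v_j\}|}{k}\le\sqrt k\ln k+\frac sk\ln D=o(k),$$
which proves the claim.

Let $B$ be $A$ with row $i$ and column $j$ deleted. It is nonsingular because $u_iv_j\ne0$. Let $y$ be column $j$ without its $i$-th entry. Let $u'$ and $v'$ be $u$ and $v$ without coordinates $i$ and $j$, respectively. Define
$$\Gamma=\{w\in\mathbb T^{k-1}:B^{\mathsf T}w=0\},\qquad W=\{gw:w\in\Gamma,\ Dw=0\}.$$

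Since $u^{\mathsf T}A=0$ and $D\mid u_i$, the point $u'/D$ belongs to $\Gamma$. It has order $D$ because $u$ is primitive. Hence $D$ divides $|\Gamma|=|\det B|$, and $W$ contains the point $gu'/D$, which has order $D/g$.

The equation $Bv'+v_jy=0$ implies that $v_j(w\cdot y)=0$ in $\mathbb T$ for all $w\in\Gamma$. Since $g$ is an integer combination of $D$ and $v_j$, it follows that
$$w\cdot y=0\quad\text{for all }w\in W.\tag{5}$$

Few vectors satisfy (5). Specifically,
$$\Pr(w\cdot x=0\text{ for all }w\in W)\le Ckq^{\epsilon k}\tau.\tag{6}$$
If $D>Z$, then $|W|\ge D/g\ge(\ln k)^k$, and (6) follows from Corollary 4(b). Otherwise $D=\max_l|u_l|$. The event in (6) then forces $u'\cdot x$ to be a multiple of $D/g$ of absolute value at most $bkD$. There are at most $2bkg+1$ such multiples, and each has probability at most $\rho(u')\le q\rho(u)<q\tau$.

*Step 6: counting.* The group $W$ depends only on $(B,D,g)$. The number of distinct primes dividing $D$ is $O(k\ln\ln k/\ln k)$, because $D$ is prime or at most $Z^2$. The nonzero integer $\det B$ has $O(k\ln k)$ prime-power divisors. Each of $D$ and $g$ is determined by listing its maximal prime-power factors. So, given $B$, the number of possible pairs $(D,g)$ is at most
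$$\exp\big(O(k(\ln\ln k)^2/\ln k)\big)=e^{o(k)}.$$

Now fix $(i,j)$ and reveal $A$ in three stages. First reveal $B$. Next reveal $y$, which must satisfy (5) for one of the $e^{o(k)}$ groups $W$ that obey (6). All rows except row $i$ are then known, and they determine $v$ up to sign. Finally, row $i$ must be orthogonal to $v$, where $\rho(v)<\tau$.

The remaining event thus has probability at most $e^{o(k)}q^{\epsilon k}\tau^2=q^{-(2-3\epsilon)k+o(k)}$. Since $\epsilon>0$ is arbitrary, the theorem follows. ∎

Short dependencies are easy to count in a typical code. This leads to the achievability result.

**Theorem 7 (Gap of Random Codes).** *Fix $\mathcal A$ and $R\in(0,1)$, let $k=\lfloor Rn\rfloor$, and let $G$ be a random $k\times n$ matrix. With probability tending to $1$:*

* *if $R<1/q$, then $\Delta(G)\le2^{-nE_q(R)+O(\sqrt{n\log n})}$;*
* *if $R>1/q$, then $G$ is MDS over $\mathbb R$, so $\Delta(G)=0$.*

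*Proof.* By (F1), some $r_0$ columns of $G$ are dependent with probability at most $r_0n^{r_0}q^{r_0-k}=o(1)$.

Next, fix $r_0$ rows. Hyperplanes through the origin of $\mathbb R^{r_0}$ cut out a bounded number of different subsets of $\mathcal A^{r_0}$. By (F1), each such subset has density at most $1/q$. By Hoeffding's inequality, it contains more than
$$n_1=\lceil n/q+\sqrt{r_0n\ln n}\,\rceil$$
of the restricted columns with probability at most $n^{-2r_0}$. With high probability, this happens for no choice of rows and hyperplane. In that case, at most $Ck^{r_0}\binom{n_1}{k}$ square submatrices of order $k$ have $r_0$ dependent rows.

Theorem 6 and Markov's inequality bound the other singular submatrices. So, with high probability,
$$\binom nk f(G)\le Ck^{r_0}\binom{n_1}{k}+\binom nk q^{-2k+o(k)}.\tag{7}$$

The inequality $(1+\frac1{q-1})^{q-1}\le q$ is equivalent to $h(1/q)\le(2/q)\log_2q$. Suppose $R>1/q$. Since $h(R)/R$ is strictly decreasing, we have $h(R)<2R\log_2q$. Also $n_1<k$. The right side of (7) is then less than $1$, so $f(G)=0$.

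Suppose instead that $R<1/q$. We have $E_q(0)=0$, $E_q(1/q)=h(1/q)$, and
$$E_q''(R)=\frac1{R\ln2}\Big(\frac1{1-qR}-\frac1{1-R}\Big)>0.$$
Hence $E_q(R)<2R\log_2q$, and the first term of (7) dominates. Stirling's formula gives $f(G)\le2^{-nE_q(R)+O(\sqrt{n\log n})}$. In particular, $G$ has rank $k$, and (1) completes the proof. ∎

Combining the two bounds gives the optimal performance.

**Corollary 8 (Optimal Gap).** *Fix $q\ge2$ and $R\in(0,1)$. Let $\Delta^*$ be the least gap of any real $\lfloor Rn\rfloor\times n$ matrix with at most $q$ distinct entries. For all large $n$,*
$$\Delta^*=\begin{cases}2^{-nE_q(R)+O(\sqrt{n\log n})},&R<1/q,\\0,&R>1/q.\end{cases}$$
*Moreover, as $k\to\infty$, the greatest length of a real MDS matrix with $k$ rows and at most $q$ distinct entries is $(q+o(1))k$.*

*Proof.* The first claim follows from Theorems 1 and 7. For the second, Theorem 1 shows that an MDS matrix must have $n(1/q-1/k)\le k-1$, while Theorem 7 supplies one at every fixed rate above $1/q$. ∎

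**Remark 1.** The optimum is taken over all sets of $q$ real coefficients. Irrational or very large coefficients therefore give no better exponent than $\{0,\dots,q-1\}$.

## IV. Binary Codes and Numerical Results

### A. Codes with Entries 0 and 1

The ensemble of [1] consists of uniform $0/1$ matrices conditioned on having full rank over $\mathbb F_2$. At a fixed rate this condition holds with probability tending to $1$, so Theorem 7 applies to that ensemble. There is no conflict with the lower bound $c_1/n$ of [1], which concerns decoding over $\mathbb F_2$.

Theorem 6 also sharpens the singularity estimate for a single binary matrix.

**Corollary 9.** *A uniform $k\times k$ matrix with entries in $\{0,1\}$ is singular over $\mathbb R$ with probability $k(k+1)2^{-k}+O(k^4(3/8)^k)$.*

*Proof.* There are $k(k+1)$ events of the following kinds: a zero row, a zero column, two equal rows, and two equal columns. Each has probability $2^{-k}$, and any two of them intersect with probability $O(4^{-k})$.

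A minimal dependency among $r$ rows or columns, with $3\le r\le8$, has boundedly many possible coefficient vectors up to scaling. By (F2), such dependencies contribute $O(k^r(3/8)^k)$ for $r=3,4$ and $O(k^r(5/16)^k)$ for $5\le r\le8$. Theorem 6 bounds the rest by $4^{-k+o(k)}$. ∎

### B. Codes with Entries ±1

The journal version [2] uses sign matrices. Given a uniform $k\times k$ sign matrix, change the signs of rows and columns so that the first row and column contain only ones. Then subtract the first row from the others. The lower right block is $-2$ times a uniform $0/1$ matrix of order $k-1$, and it is singular exactly when the original matrix is.

A dependency among eight rows or columns of the block gives one among at most nine rows or columns of the original matrix. Thus Theorem 6 holds for signs with $q=2$ and $r_0=9$. The proof of Theorem 7 uses only that theorem and (F1), so it also holds for sign matrices.

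### C. Numerical Results

Table I lists exponents $E$ in bounds of the form $\Delta\le2^{-nE+o(n)}$ for binary codes. An infinite exponent means that the gap is zero. The values are computed from the formulas, without simulation.

**Table I. Exponent of the gap to MDS codes for $q=2$.**

| Rate $R$ | 0.1 | 0.2 | 0.3 | 0.4 | 0.45 | 0.6822 | 0.8 |
|---|---|---|---|---|---|---|---|
| From [1], [2] | 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| From [6] | 0.100 | 0.200 | 0.300 | 0.400 | 0.450 | 0.682 | ∞ |
| Optimal (Corollary 8) | 0.108 | 0.236 | 0.396 | 0.610 | 0.758 | ∞ | ∞ |

According to [1, Remark 4], the asymptotically best rate $R^*$ for MDS codes solves $\mu=R^*/(1-R^*)+\ln(1-R^*)$. It exceeds $1/2$ exactly when $\mu>1-\ln2\approx0.307$. In this range, which includes the example $\mu=1$, $R^*=0.6822$ of [1], a long random binary code of rate $R^*$ has exactly the MDS execution time with high probability.

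## V. Conclusion

For exact decoding over the reals, we determined the exponent of the execution time lost by using only $q$ coefficient values, for fixed $q$ and every fixed rate $R\ne1/q$. Below rate $1/q$, the unavoidable agreements between two rows account for the loss on the exponential scale. Above that rate there is no loss, and random codes are optimal in both regimes.

The results are asymptotic. They give neither explicit codes nor bounds on decoding complexity or numerical stability. The boundary rate $R=1/q$ and the true size of the $O(\sqrt{n\log n})$ term remain open.
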